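\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\brak{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{conjecture}{Conjecture}[section]

\begin{document}
\title{The Computational No-Coincidence Conjecture for Typical and Noise-Stable Coincidences in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove average-case and smoothed forms of the computational no-coincidence conjecture for deep tanh networks of width $n$ with $\alpha n$ outputs, where $\alpha>0$ is a small constant. A coincidence is the event that no Boolean input has an all-negative output. We construct a polynomial-time verifier for which only an $e^{-\Omega(n)}$ fraction of random networks have an accepted explanation, while all but an $\exp(-\Omega(n^{3/2}))$ fraction of the networks with a coincidence have one. This answers a question of Christiano for these networks. In the worst case, the verifier accepts an explanation for every network whose coincidence survives a small Gaussian perturbation of one layer. The unrestricted worst-case conjecture remains open.
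\end{abstract}

\section{Introduction}

Much of AI interpretability rests on the hope that when a network does something very unlikely, its weights contain a reason that we could check. The Alignment Research Center's computational no-coincidence conjecture makes this hope precise for random reversible circuits \citep{neyman25}. \citet{dunbar25} proposed the analogue for neural networks. Let $C$ be a tanh network of logarithmic depth and linear width, and let $P(C)$ be the property that no input in the Boolean cube has an all-negative output. Their conjecture asks for a polynomial-time verifier $V(C,\pi)$ that accepts some short explanation $\pi$ whenever $P(C)$ holds, and accepts none for 99\% of random networks. An earlier question of Christiano, recorded by \citet{aaronson24}, is the average-case form: among the networks that avoid a given output, can \emph{most} be told apart from random networks, perhaps with the help of an NP witness?

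We know of no previous theorem of either kind. \citet{das19}, \citet{agarwal21} and \citet{dunbar25} show that deep random networks decorrelate their inputs, and \citet{wu26} estimate the mean output of a constant-depth random network from its weights. These results concern typical networks, whereas the no-coincidence problem concerns a set of networks that is itself exponentially small. Even the rarity of $P$ does not follow from them, because $P$ involves exponentially many inputs at linear width. Rarity is known for a single layer with a small linear number of outputs, which is the binary perceptron \citep{kim98,talagrand99}, and for reversible circuits \citep{gay25}.

In this work we construct a verifier for networks with input dimension and width $n$, with $\lfloor\alpha n\rfloor$ outputs, and of any depth from $2$ up to $e^{\Omega(n)}$. A random network has an explanation with probability $e^{-\Omega(n)}$. Our main result, Theorem~\ref{thm:main}, makes two statements about \emph{every} network, in terms of adding Gaussian noise of any fixed relative size $\eps$ to its last hidden layer. First, if $P$ survives the noise, even with probability $e^{-cn}$, then the original network has an explanation. Second, the noisy network satisfies $P$ without having an explanation with probability at most $\exp(-\Omega(n^{3/2}))$. This is a smoothed guarantee in the sense of \citet{spielman04}. For random networks we deduce
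\begin{equation}\label{eq:intro}
\Pr[P(C)]=e^{-\Theta(n)},\qquad
\Pr[\,C\text{ has no explanation}\mid P(C)\,]\le\exp(-\Omega(n^{3/2})).
\end{equation}
So $P$ is rare, and Christiano's question has a positive answer for these networks.

Our results fall short of the conjecture of \citet{dunbar25} in two ways. We do not show that the set of unexplained coincidences is empty. We also examine only a small constant fraction of the outputs: their conjecture has $\alpha=1/2$, while our $\alpha$ is very small and depends on $\eps$.

The difficulty is to beat the exponent $n$. Standard concentration bounds fail with probability $e^{-\Theta(n)}$, which says nothing once we condition on $P$. We show that every obstruction of that likelihood is caught by one of four tests. If no test fires, we reweight an exponentially large set of inputs, one block of neurons at a time, until the outputs are negative. The shrinking blocks come from \citet{kim98}. Choosing weights that cancel low-order correlations follows \citet{achlioptas04}, boosting a second moment estimate by concentration follows \citet{frieze90}, and the gain in concentration from many nearly orthogonal points appears in \citet{subag24}. We also use a subgaussian variant of the measure decomposition of \citet{eldan20}.

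\section{Problem Setup}\label{sec:setup}

Write $\brak{f(z)}$ for the expectation over a standard Gaussian $z$. A network $C$ of depth $\ell\ge2$ consists of arbitrary matrices $W^{(1)},\dots,W^{(\ell-1)}\in\bbR^{n\times n}$ and $W^{(\ell)}\in\bbR^{m\times n}$. On an input $x\in\{-1,1\}^n$ it computes
\begin{equation}
u^{(0)}_x=\frac{x}{\sqrt n},\qquad
u^{(j)}_x=\sqrt{\frac{C_W}{n}}\,\tanh\big(W^{(j)}u_x^{(j-1)}\big),\qquad
C(x)=W^{(\ell)}u_x^{(\ell-1)},
\end{equation}
where $C_W=1/\brak{\tanh^2z}$. In a \emph{random} network all entries are independent standard Gaussians, which gives the critical tuning of \citet{dunbar25}. By Cauchy--Schwarz, $\brak{\tanh^2z}\ge\brak{z^2/(1+z^2)}\ge1/4$, so every $u_x^{(j)}$ has Euclidean norm at most $2$.

The last two layers get their own names:
\begin{equation}
u_x=u_x^{(\ell-2)},\qquad W=W^{(\ell-1)},\qquad A=W^{(\ell)},\qquad y_x=A\tanh(Wu_x).
\end{equation}
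We call $u_x$ the features of $x$. The vector $y_x$ is a positive multiple of $C(x)$. Let $P_k(C)$ be the property that $y_x$ has at least $k$ nonnegative coordinates for every input $x$, so that $P=P_1$. The \emph{perturbed network} $C^\eps$ is obtained by adding $\eps G$ to $W$, where $G$ has independent standard Gaussian entries.

We fix $\eps\in(0,1]$ and assume throughout that $n$ is sufficiently large in terms of $\eps$. Constants $c>0$ and asymptotic notation may depend on $\eps$ and on nothing else. We write $|v|$ and $|v|_1$ for the Euclidean and $\ell_1$ norms, $\norm{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms, and $|\nu|$ for the mass of a measure. The Euclidean unit ball of $\bbR^m$ is $\ball$, and $Q=[-1,1]^m$. For a set $B$ of neurons, $A_B$ consists of the corresponding columns of $A$.

We use the following standard facts \citep{ledoux91,vershynin18}. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2L^2}$ (concentration). A standard Gaussian vector is farther than $s$ from a given set of measure at least $1/2$ with probability at most $e^{-s^2/2}$ (isoperimetry). A standard Gaussian matrix with at most $n$ rows and columns has expected norm at most $2\sqrt n$. Finally, let $g,g'$ be jointly Gaussian with unit variances and correlation $\rho$. If $f,f'$ are bounded by $a$ and are orthogonal under the Gaussian measure to all polynomials of degree less than $d$, then Mehler's formula and Cauchy--Schwarz give
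\begin{equation}\label{eq:mehler}
|\E[f(g)f'(g')]|\le a^2|\rho|^d.
\end{equation}

\section{Explanations}\label{sec:verifier}

We begin with the constants, which we have not tried to optimize. Let
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\brak[\big]{|\tanh(\beta+sz)-q(z)|}:\ |\beta|\le2000,\ \tfrac{\eps}{4}\le s\le2\eps,\ q\text{ a polynomial},\ \deg q<24\Big\}.
\end{equation}
The $L^1$ distance from $\tanh(\beta+sz)$ to this finite-dimensional space of polynomials is positive and continuous in $(\beta,s)$, so $0<\kappa\le1$. Let $K$ be the least power of two above $10^{12}/\kappa^2$. Appendix~\ref{sec:sound} chooses $\rho_0,\delta\in(0,1)$ small in terms of $K$. Set
\begin{equation}\label{eq:constants}
t=\frac{\delta n}{32},\qquad a=\frac{\sqrt\delta}{64},\qquad \eta=a\kappa,\qquad \theta=\frac{\eta}{1000},\qquad \alpha=\Big(\frac{\eta}{10^8}\Big)^2,
\end{equation}
and note that $a^2n=t/128$. From now on $1\le m\le\alpha n$.

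The verifier only looks at inputs from a code $\calX\subset\{-1,1\}^n$ with $2^{\lfloor\delta n\rfloor}$ codewords, a polynomial-time encoder, and $|x\cdot x'|\le\rho_0n$ for distinct codewords. \citet{naor93} construct such codes with constant rate for every constant $\rho_0$.\footnote{To get length exactly $n$, start from a code with relative overlap at most $\rho_0/2$ and length at most $\rho_0n/2$, repeat each word as often as it fits, and pad with ones.} We split $\calX$ into \emph{groups} of $K$ codewords whose messages differ only in the last $\log_2K$ bits.

We also arrange the neurons of the last hidden layer in a tree of intervals. The root, at level $0$, is $\{1,\dots,n\}$. Each interval is split into two halves whose sizes differ by at most one, down to the last level $j$ with $2^j\le\sqrt n$. Intervals at level $j$ have size $\lfloor n2^{-j}\rfloor$ or $\lceil n2^{-j}\rceil$. For an interval $B$ of size $b$, put
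\begin{equation}
\gamma_B=10^4(bn)^{1/4},\qquad T_B=\{v\in\bbR^m:|v|\le1,\ |v|_1\le b/\gamma_B\}.
\end{equation}
We call $B$ \emph{regular} if
\begin{equation}\label{eq:regular}
|A_B^\top v|\le2\sqrt b\ \text{ for all }v\in T_B,\qquad
|A_B^\top v|_1\ge b/2\ \text{ for all unit vectors }v\in T_B.
\end{equation}
An interval that is not a leaf is \emph{defective} if one of its halves is not regular. Lastly, let $h_{x,s}=\E_G[\tanh((W+sG)u_x)]$. Each coordinate of $h_{x,s}$ is a one-dimensional Gaussian integral, and $Ah_{x,0}=y_x$.

An \emph{explanation} for $C$ is any one of the following.
\begin{enumerate}
\item[(E1)] \emph{The features collapse:} a codeword with $|u_x|<1/2$, or two distinct codewords with $|u_x\cdot u_{x'}|>|u_x||u_{x'}|/2$.
\item[(E2)] \emph{A layer has a spike:} a vector showing that $\norm{W}>3\sqrt n$ or $\norm{A}>3\sqrt n$.
\item[(E3)] \emph{The outputs are large:} a group $\Gamma$ and $s\in\{0,\eps\}$ with $\frac1K\sum_{x\in\Gamma}|Ah_{x,s}|>\theta n$.
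\item[(E4)] \emph{The output layer is degenerate:} disjoint defective intervals of total size more than $n/4$, each given with a vector that violates \eqref{eq:regular} for one of its halves.
\end{enumerate}
Each explanation has polynomial length, and the verifier $V$ checks it deterministically in time polynomial in the size of $C$.\footnote{Since the weights are real, we describe $V$ with exact arithmetic. Appendix~\ref{sec:sound} shows that random networks miss every threshold by a constant factor, so $V$ can instead work to polynomially many bits and accept near-violations.}

\begin{theorem}\label{thm:sound}
There is $c>0$ such that a random network of depth $2\le\ell\le e^{cn}$ has an explanation with probability at most $e^{-cn}$.
\end{theorem}

The proof is a sequence of union bounds and is given in Appendix~\ref{sec:sound}. Our main task is to show that this short list accounts for coincidences.

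\section{Explaining Coincidences}\label{sec:main}

\begin{theorem}\label{thm:main}
There is $c>0$ such that the following holds for every network $C$ with $m\le\alpha n$ outputs, whatever its depth and weights.
\begin{enumerate}
\item[(i)] If $\Pr[P(C^\eps)]\ge e^{-cn}$, then $C$ has an explanation.
\item[(ii)] For every $1\le k\le m$,
\begin{equation}
\Pr[\,P_k(C^\eps)\textnormal{ holds and }C^\eps\textnormal{ has no explanation}\,]\le\exp\big(-c\,n^{3/2}\sqrt k\big).
\end{equation}
\end{enumerate}
\end{theorem}

When $k$ is proportional to $n$, the exponent in (ii) is proportional to the number of perturbed weights. The case $k=1$ gives the average-case conjecture.

\begin{corollary}\label{cor:average}
For a random network with $m=\lfloor\alpha n\rfloor$ outputs and depth $2\le\ell\le e^{cn}$, both estimates in \eqref{eq:intro} hold.
\end{corollary}
\begin{proof}
A standard Gaussian matrix can be written as $\sqrt{1-\eps^2}\,G'+\eps G$ with $G,G'$ independent and standard. Conditioning on $G'$ and on the other layers, Theorem~\ref{thm:main}(ii) gives
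\begin{equation}\label{eq:unexplained}
\Pr[\,P(C)\text{ holds and }C\text{ has no explanation}\,]\le\exp(-cn^{3/2}).
\end{equation}
Together with Theorem~\ref{thm:sound}, this shows $\Pr[P(C)]\le e^{-\Omega(n)}$. Appendix~\ref{sec:lower} shows $\Pr[P(C)]\ge e^{-O(n)}$, and we divide \eqref{eq:unexplained} by this bound.
\end{proof}

The same verifier therefore works for networks chosen by any process, efficient or not, that puts a limited amount of information into the weights.

\begin{corollary}
Let $C$ be drawn from any distribution whose relative entropy with respect to a random network is $D$. Then $C$ satisfies $P$ without having an explanation with probability $O((D+1)/n^{3/2})$.
\end{corollary}
\begin{proof}
By the data processing inequality, an event of probability $p$ for a random network has probability at most $(D+\log2)/\log(1/p)$ under the new distribution. Apply this to \eqref{eq:unexplained}.
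\end{proof}

To see where the large exponent comes from, suppose that the features have second moment matrix at most $I/t$ under some distribution on inputs. Changing $W$ by a matrix of squared Frobenius norm $R$ then moves a typical vector $Wu_x$ by only $\sqrt{R/t}$. By isoperimetry, anything that happens with constant probability to a constant fraction of the inputs will happen approximately with probability $1-e^{-R}$. We need to find such a distribution, push its outputs in the negative direction without disturbing its second moments, and repair the approximation errors. We take these steps in order.

\subsection{Subgaussian Pieces}

The features come from arbitrary weights, so we know little about them. However, any large set of bounded vectors can be split into pieces that are subgaussian about their means. \citet{eldan20} obtains pieces with small average covariance by stochastic localization. We need exponential moments for each piece, and get them by maximization.

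\begin{lemma}\label{lem:pieces}
Let $u_x$, $x\in\calX$, be vectors of norm at most $2$. There are at most $|\calX|$ probability measures $\nu_i$ on $\calX$, and weights $p_i>0$, such that $\sum_ip_i\ge1/2$ and $\sum_ip_i\nu_i(x)\le1/|\calX|$ for all $x$. Each piece $\nu=\nu_i$ has atoms of mass at most $1/10$, and with $\mu=\E_\nu[u_x]$ it satisfies
\begin{equation}\label{eq:subgaussian}
\E_\nu\big[e^{w\cdot(u_x-\mu)}\big]\le e^{|w|^2/2t}\quad\text{for all }w\in\bbR^n.
\end{equation}
\end{lemma}
\begin{proof}
Start with the uniform probability measure $\omega$ on $\calX$, and repeat the following while $|\omega|>1/2$. The function
\[
F(\mu)=e^{-t|\mu|^2/2}\sum_x\omega(x)e^{t\mu\cdot u_x}
\]
is positive and vanishes at infinity, so it has a maximizer $\mu$. Let $\nu(x)$ be proportional to $\omega(x)e^{t\mu\cdot u_x}$. The inequality $F(\mu+w/t)\le F(\mu)$ is exactly \eqref{eq:subgaussian}. Its first-order term in $w$ shows that $\mu=\E_\nu[u_x]$. Hence $|\mu|\le2$ and $\nu(x)\le2e^{8t}/|\calX|\le1/10$.

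Subtract from $\omega$ the largest multiple of $\nu$ that leaves it nonnegative. This removes a point from the support of $\omega$, so there are at most $|\calX|$ rounds.
\end{proof}

\subsection{Hermite Tilts}

A \emph{tilt} is a measurable function $\psi:\bbR\to[-a,a]$ that is orthogonal under the Gaussian measure to all polynomials of degree less than $24$. In particular, $1+\psi$ is a probability density with respect to that measure. Since tanh is not a polynomial, tilts can move the mean of a neuron.

\begin{lemma}\label{lem:tilt}
If $|\beta|\le2000$, $\eps/4\le s\le2\eps$ and $|w|\le\eta$, then some tilt has $\brak{\psi(z)\tanh(\beta+sz)}=w$.
\end{lemma}
\begin{proof}
By \eqref{eq:kappa} and the Hahn--Banach theorem in $L^1$, some function bounded by $1$ is orthogonal to the polynomials of degree less than $24$ and has inner product at least $\kappa$ with $\tanh(\beta+sz)$. Rescale it by a factor of absolute value at most $\eta/\kappa=a$.
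\end{proof}

The next lemma says that we can act as if we were free to sample each input's preactivations from a tilted distribution. Given finitely many unit vectors $v_x\in\bbR^n$ and a measure $\nu$ on their indices, define
\begin{equation}
\Sigma(\nu)=\sum_x\nu(x)\,v_xv_x^\top,\qquad
\Psi_\lambda(\nu)=\sum_{x,x'}\nu(x)\nu(x')\,e^{\lambda(v_x\cdot v_{x'})^2}.
\end{equation}
Neither $\norm{\Sigma(\nu)}$ nor $\Psi_\lambda(\nu)$ increases when $\nu$ is restricted to a subset.

\begin{lemma}\label{lem:select}
Let $b\le n$ and $\lambda\ge a^2b+t/128$. Suppose that $|\nu|\le2$, $\norm{\Sigma(\nu)}\le17/t$ and $\Psi_\lambda(\nu)\le n^2$. For each $x$, let $f_x(g)=\prod_{i=1}^b(1+\psi_{x,i}(g_i))$ for some tilts $\psi_{x,i}$. Let $E_x\subset\bbR^b$ be a closed set that has probability at least $1-p$ under the Gaussian measure weighted by $f_x$, where $p>0$.

Let $G$ be a standard Gaussian $b\times n$ matrix and let $R,r>0$. With probability at least $1-e^{-R}$ there is a measure $\nu'$, supported on those $x$ in the support of $\nu$ with $\dist(Gv_x,E_x)\le r$, such that
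\begin{equation}\label{eq:select}
\begin{gathered}
|\nu|-n^{-2}-20p-\frac{72R}{tr^2}\le|\nu'|\le|\nu|+n^{-2},\\
\norm{\Sigma(\nu')}\le\norm{\Sigma(\nu)}+n^{-2},\qquad
\Psi_{\lambda-a^2b}(\nu')\le10\,\Psi_\lambda(\nu).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu^G(x)=\nu(x)f_x(Gv_x)$, which has expectation $\nu(x)$. Write $\rho=v_x\cdot v_{x'}$. The rows of $G$ are independent, so \eqref{eq:mehler} gives
\begin{equation}\label{eq:pair}
\big|\E[f_x(Gv_x)f_{x'}(Gv_{x'})]-1\big|\le(1+a^2\rho^{24})^b-1\le e^{a^2b\rho^{24}}-1.
\end{equation}
If $|\rho|\le n^{-1/4}$, the right side is at most $2n^{-5}$. Otherwise it is at most $e^{a^2b\rho^2}\le e^{\lambda\rho^2}e^{-t/(128\sqrt n)}$. Its sum against $\nu(x)\nu(x')$ is therefore at most $8n^{-5}+n^2e^{-t/(128\sqrt n)}\le9n^{-5}$. Expanding the squares, we get
\[
\E\big[(|\nu^G|-|\nu|)^2\big]\le9n^{-5},\qquad
\E\big[\norm{\Sigma(\nu^G)-\Sigma(\nu)}_F^2\big]\le9n^{-5}.
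\]
Inequality \eqref{eq:pair} also gives $\E[\Psi_{\lambda-a^2b}(\nu^G)]\le\Psi_\lambda(\nu)$. Moreover, the expected $\nu^G$-mass of $\{x:Gv_x\notin E_x\}$ is at most $2p$.

Call a matrix $H$ good if
\[
\begin{gathered}
\big||\nu^H|-|\nu|\big|\le n^{-2},\qquad \norm{\Sigma(\nu^H)-\Sigma(\nu)}\le n^{-2},\\
\Psi_{\lambda-a^2b}(\nu^H)\le10\,\Psi_\lambda(\nu),\qquad \nu^H(\{x:Hv_x\notin E_x\})\le20p.
\end{gathered}
\]
By Markov's inequality, the good matrices have Gaussian measure at least $4/5-18/n\ge1/2$. By isoperimetry, with probability at least $1-e^{-R}$ there is a good $H$ with $\norm{G-H}_F^2\le4R$. For this $H$,
\[
\sum_x\nu^H(x)\,|(G-H)v_x|^2\le4R\,\norm{\Sigma(\nu^H)}\le72R/t.
\]
Take $\nu'$ to be the restriction of $\nu^H$ to those $x$ with $Hv_x\in E_x$ and $|(G-H)v_x|\le r$.
\end{proof}

\subsection{Regular Blocks}

We will write errors in the output as a vector of small Euclidean norm plus a vector with small coordinates. A regular block can cancel an error of the first kind at the price of an error of the second kind.

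\begin{lemma}\label{lem:block}
Let $B$ be a regular interval of size $b$, and let $\gamma=\gamma_B$.
\begin{enumerate}
\item[(i)] For every $w\in\bbR^B$, we have $A_Bw\in2|w|\big(\sqrt b\,\ball+(\gamma/\sqrt b)\,Q\big)$.
\item[(ii)] If $S\subset B$ and $|B\setminus S|\le b/64$, then $(b/4)\ball\subset A_S[-1,1]^S+\gamma Q$.
\item[(iii)] If $\zeta\in\bbR^B$ has independent mean-zero coordinates, each ranging in an interval of length $2$, then $\E[\dist(A_B\zeta,\gamma Q)^2]\le\alpha b^2\sqrt{b/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sets in (i) and (ii) are compact and convex, so it suffices to compare support functions. Rescaling any $v$ into $T_B$ shows that $|A_B^\top v|\le2\sqrt b\,(|v|+\gamma|v|_1/b)$, which gives (i).

For (ii), we need $|A_S^\top v|_1+\gamma|v|_1\ge b/4$ for every unit vector $v$. If $v\notin T_B$, then $\gamma|v|_1>b$. If $v\in T_B$, then \eqref{eq:regular} and Cauchy--Schwarz give $|A_S^\top v|_1\ge b/2-\sqrt{b/64}\cdot2\sqrt b=b/4$.

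For (iii), note that $b\ge\sqrt n/2$ implies $b\ge\gamma$ for large $n$. So $T_B$ contains the standard basis vectors, and each row of $A_B$ has norm at most $2\sqrt b$. By Hoeffding's inequality, each coordinate $X$ of $A_B\zeta$ satisfies $\Pr[|X|>s]\le2e^{-s^2/8b}$, and hence $\E[X^8]\le48(8b)^4$. Thus
\[
\E[(|X|-\gamma)_+^2]\le\E[X^8]/\gamma^6\le b^{5/2}n^{-3/2}.
\]
Sum this over the $m\le\alpha n$ coordinates.
\end{proof}

\subsection{Steering the Outputs}

We now apply Lemma~\ref{lem:select} to blocks of sizes roughly $n/2,n/4,\dots,\sqrt{nk}$. The first block moves all outputs far below zero, and each later block cancels the Euclidean error left by the one before it.

\begin{lemma}\label{lem:steer}
Suppose that $A$ admits no explanation of type (E4). For each $x$ in a finite set, let $v_x$ be a unit vector, $s_x\in[\eps/4,2\eps]$ and $\beta_x\in\bbR^n$. Let $G$ be a standard Gaussian $n\times n$ matrix, and put $h_x=\tanh(\beta_x+s_xGv_x)$ and $\bar h_x=\E[h_x]$. Assume that
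\begin{equation}\label{eq:small}
|\beta_x|\le65\sqrt n,\qquad|A\bar h_x|\le35\,\theta n
\end{equation}
for all $x$, and that some measure $\nu$ on this set satisfies
\begin{equation}\label{eq:spread}
1/2\le|\nu|\le1,\qquad\norm{\Sigma(\nu)}\le16/t,\qquad\Psi_{t/64}(\nu)\le2.
\end{equation}
Then for $1\le k\le m$, with probability at least $1-\exp(-\Omega(n^{3/2}\sqrt k))$, some $Ah_x$ has fewer than $k$ nonnegative coordinates.
\end{lemma}
\begin{proof}
\textit{Choosing the blocks.} Call neuron $i$ saturated for $x$ if $|\beta_{x,i}|>2000$. Call an interval of the tree crowded for $x$ if more than $1/200$ of its neurons are saturated. The maximal crowded intervals are disjoint, so by \eqref{eq:small} they cover at most $200(65/2000)^2n<n/4$ neurons. The maximal defective intervals are also disjoint, and by hypothesis they cover at most $n/4$ neurons. So for each $x$, at least half of the neurons lie in no crowded or defective interval. By averaging, one neuron $i^*$ has this property for at least half of the mass of $\nu$. Let $\nu_0$ be the restriction of $\nu$ to those $x$, so that $|\nu_0|\ge1/4$.

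Let $J\ge1$ be the largest integer with $2^J\le\sqrt{n/k}$, and let $I_0\supset\dots\supset I_J$ be the intervals at levels $0,\dots,J$ that contain $i^*$. The blocks $B_j=I_{j-1}\setminus I_j$ for $1\le j\le J$, together with $B_{J+1}=I_J$, partition the neurons and are regular. Write $b_j=|B_j|$ and $\gamma_j=\gamma_{B_j}$. For $x$ in the support of $\nu_0$, at most $3b_j/200\le b_j/64$ neurons of $B_j$ are saturated. The sizes satisfy
\begin{equation}\label{eq:sizes}
b_1\ge\frac n3,\quad b_{j+1}\ge\frac{b_j}4,\quad b_{J+1}\le3\sqrt{nk},\quad
\sum_{j\le J}\frac1{b_j}\le\frac4{\sqrt{nk}},\quad\sum_{j\le J+1}\Big(\frac{b_j}{n}\Big)^{1/4}\le8.
\end{equation}

\medskip\noindent
\textit{The invariant.} Let $y_x^{(j)}$ be $A$ applied to the vector that equals $h_x$ on $B_1\cup\dots\cup B_j$ and equals $\bar h_x$ elsewhere. It depends only on the rows of $G$ in the first $j$ blocks. Put $\tau=10^6\sqrt n$ and $\lambda_j=t/64-a^2(b_1+\dots+b_j)\ge t/128$. We will construct measures $\nu_0,\dots,\nu_J$ with nested supports such that
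\begin{equation}\label{eq:invariant}
y_x^{(j)}+\tau\one\in\frac{\eta b_{j+1}}4\,\ball+3(\gamma_1+\dots+\gamma_j)\,Q
\end{equation}
on the support of $\nu_j$, and
\begin{equation}\label{eq:invariant2}
|\nu_j|\le1+jn^{-2},\qquad\norm{\Sigma(\nu_j)}\le16/t+jn^{-2},\qquad\Psi_{\lambda_j}(\nu_j)\le2\cdot10^j.
\end{equation}
Since $J\le\frac12\log_2n$, the three bounds in \eqref{eq:invariant2} are at most $2$, $17/t$ and $n^2$, as Lemma~\ref{lem:select} requires. For $j=0$, \eqref{eq:invariant2} follows from \eqref{eq:spread}, and \eqref{eq:invariant} holds because
\[
|A\bar h_x+\tau\one|\le35\,\theta n+10^6\sqrt\alpha\,n=0.045\,\eta n\le\eta b_1/4.
\]

\medskip\noindent
\textit{Inductive step.} Condition on the rows in the first $j-1$ blocks, and suppose that $\nu_{j-1}$ exists. Abbreviate $B=B_j$, $b=b_j$ and $\gamma=\gamma_j$. For $x$ in the support of $\nu_{j-1}$, let $e_x\in(\eta b/4)\ball$ be the Euclidean part of $y_x^{(j-1)}+\tau\one$ in \eqref{eq:invariant}. By Lemma~\ref{lem:block}(ii), there is $w_x\in[-\eta,\eta]^B$, vanishing on saturated neurons, with
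\[
e_x+A_Bw_x\in\gamma Q.
\]
By Lemma~\ref{lem:tilt}, choose tilts $\psi_{x,i}$ that shift the mean of each neuron $i\in B$ by $w_{x,i}$, taking $\psi_{x,i}=0$ on saturated neurons. For $g\in\bbR^B$, let $\zeta_x(g)$ have coordinates $\tanh(\beta_{x,i}+s_xg_i)-\bar h_{x,i}-w_{x,i}$. These are independent and centered under the tilted measure. By Lemma~\ref{lem:block}(iii) and Markov's inequality, the closed set
\[
E_x=\{g:A_B\zeta_x(g)\in(\eta b/32)\ball+\gamma Q\}
\]
has tilted probability at least $1-p$, where $p=10^{-12}\sqrt{b/n}$.

Apply Lemma~\ref{lem:select} to $\nu_{j-1}$ and to the rows $G_B$ of $G$ in the block $B$, with
\[
\lambda=\lambda_{j-1},\qquad r=\eta\sqrt b/128,\qquad R=10^{-8}\eta^2t\sqrt{nk}.
\]
Except with probability $e^{-R}$, we obtain a measure $\nu_j$ satisfying \eqref{eq:invariant2}. On its support, $g=G_Bv_x$ is within $r$ of some $g'\in E_x$. Since $\zeta_x$ is $2$-Lipschitz, Lemma~\ref{lem:block}(i) gives $A_B(\zeta_x(g)-\zeta_x(g'))\in(\eta b/32)\ball+\gamma Q$. Therefore
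\[
e_x+y_x^{(j)}-y_x^{(j-1)}=(e_x+A_Bw_x)+A_B\zeta_x(g)\in(\eta b/16)\ball+3\gamma Q.
\]
As $b/16\le b_{j+1}/4$, this proves \eqref{eq:invariant} for $j$.

\medskip\noindent
\textit{The last block.} All $J$ steps succeed with probability at least $1-Je^{-R}$, and $R=\Omega(n^{3/2}\sqrt k)$. By \eqref{eq:select} and \eqref{eq:sizes}, the total mass lost is at most
\[
Jn^{-2}+20\cdot10^{-12}\sum_{j\le J}\sqrt{\frac{b_j}n}+\frac{72\cdot128^2R}{t\eta^2}\sum_{j\le J}\frac1{b_j}<\frac18.
\]
So the support of $\nu_J$ contains some $x$. On $B_{J+1}$, the vector $h_x-\bar h_x$ has norm at most $2\sqrt{b_{J+1}}$. Lemma~\ref{lem:block}(i), \eqref{eq:invariant} and \eqref{eq:sizes} now give
\[
Ah_x+\tau\one\in5b_{J+1}\ball+4(\gamma_1+\dots+\gamma_{J+1})Q\subset15\sqrt{nk}\,\ball+(\tau/2)\,Q.
\]
Wherever $Ah_x$ is nonnegative, the Euclidean part is at least $\tau/2$. This happens in at most $225nk/(\tau/2)^2<k$ coordinates.
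\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The perturbation changes neither the features nor $A$. If $C$ has an explanation of type (E1) or (E4), or if $\norm A>3\sqrt n$, then $C$ and $C^\eps$ both have an explanation and we are done. So assume otherwise.

Let $W_0$ be the last hidden matrix of $C$, and let $W=W_0+\eps G$ and $y_x=A\tanh(Wu_x)$ refer to $C^\eps$. Call $C^\eps$ \emph{tame} if $\norm W\le6\sqrt n$ and the average of $|y_x|$ over $\calX$ is at most $3\theta n$. We claim that
\begin{equation}\label{eq:claim}
\Pr[\,P_k(C^\eps)\text{ holds and }C^\eps\text{ is tame}\,]\le\exp(-\Omega(n^{3/2}\sqrt k)).
\end{equation}

\medskip\noindent
\textit{One piece.} Take the pieces from Lemma~\ref{lem:pieces}, which do not depend on $G$, and fix a piece $\nu$ with mean $\mu$. Let $u_x^\perp$ be the component of $u_x$ orthogonal to $\mu$, with $u_x^\perp=u_x$ if $\mu=0$. Then
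\[
Wu_x=\beta_x+\eps Gu_x^\perp,\qquad\text{where}\quad\beta_x=W_0u_x+\eps G(u_x-u_x^\perp).
\]
Condition on $G\mu$. This fixes every $\beta_x$ and does not change the joint distribution of the vectors $Gu_x^\perp$. Let $\bar h_x=\E[\tanh(Wu_x)\mid G\mu]$.

By \eqref{eq:subgaussian}, $\E_\nu[e^{w\cdot u_x^\perp}]\le e^{|w|^2/2t}$ for all $w$. For every unit vector $v$ it follows that
\begin{equation}\label{eq:moments}
\E_\nu[(v\cdot u_x^\perp)^2]\le1/t,\qquad\E_\nu\big[e^{t(v\cdot u_x^\perp)^2/4}\big]\le\sqrt2.
\end{equation}
The first bound is the second-order term in $w$. The second comes from putting $w=z\sqrt{t/2}\,v$ and averaging over a standard Gaussian $z$.

By the first bound, with $\beta_x$ held fixed, $\E_\nu|Wu_x|$ and $\E_\nu|y_x|$ are Lipschitz functions of $G$ in Frobenius norm, with constants $1/\sqrt t$ and $3\sqrt{n/t}$. By Jensen's inequality, their conditional means are at least $\E_\nu|\beta_x|$ and $\E_\nu|A\bar h_x|$. Concentration shows that, except with probability $e^{-\Omega(n^2)}$,
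\begin{equation}\label{eq:compare}
\E_\nu|\beta_x|\le\E_\nu|Wu_x|+\sqrt n,\qquad\E_\nu|A\bar h_x|\le\E_\nu|y_x|+\theta n.
\end{equation}

Call the piece \emph{usable} if $\E_\nu|\beta_x|\le13\sqrt n$ and $\E_\nu|A\bar h_x|\le7\theta n$. This event depends only on $G\mu$. For a usable piece, Markov's inequality gives \eqref{eq:small} on a set of mass at least $3/5$.

At most one codeword has $|u_x^\perp|<1/4$. Indeed, $|u_x|\ge1/2$, so such a $u_x$ makes an angle less than $30^\circ$ with the line through $\mu$, and two of them would be an explanation of type (E1). Remove this codeword, which has mass at most $1/10$, and put $s_x=\eps|u_x^\perp|$ and $v_x=u_x^\perp/|u_x^\perp|$ on the remaining set. Since $1/4\le|u_x^\perp|\le2$, we have $s_x\in[\eps/4,2\eps]$, and \eqref{eq:moments} shows that the restriction of $\nu$ to this set satisfies \eqref{eq:spread}. Lemma~\ref{lem:steer}, applied conditionally on $G\mu$, gives
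\begin{equation}\label{eq:usable}
\Pr[\,P_k(C^\eps)\text{ holds and }\nu\text{ is usable}\,]\le\exp(-\Omega(n^{3/2}\sqrt k)).
\end{equation}

\medskip\noindent
\textit{All pieces.} If $C^\eps$ is tame, then $\sum_ip_i\E_{\nu_i}|y_x|\le3\theta n$, so some piece has $\E_\nu|y_x|\le6\theta n$. It also has $\E_\nu|Wu_x|\le12\sqrt n$. That piece is usable unless \eqref{eq:compare} fails for it. There are at most $2^n$ pieces, so a union bound over \eqref{eq:compare} and \eqref{eq:usable} proves \eqref{eq:claim}.

\medskip\noindent
\textit{Part (ii).} If $C^\eps$ has no explanation of type (E2), and none of type (E3) with $s=0$, then it is tame. So (ii) follows from \eqref{eq:claim}.

\medskip\noindent
\textit{Part (i).} Suppose that $C$ has no explanation. Then $\norm W\le3\sqrt n+\norm G\le6\sqrt n$ except with probability $e^{-n/2}$. The coordinates of $\tanh(Wu_x)$ are independent with variance at most $1$, and their mean is the vector $h_{x,\eps}$ of the network $C$. Hence
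\[
\E|y_x|\le|Ah_{x,\eps}|+\norm A_F\le|Ah_{x,\eps}|+3\sqrt\alpha\,n.
\]
Since $C$ has no explanation of type (E3) with $s=\eps$, the average of $|y_x|$ over $\calX$ has expectation at most $2\theta n$. This average is $6\sqrt n$-Lipschitz in $G$, so it exceeds $3\theta n$ with probability at most $e^{-\theta^2n/72}$. Thus $C^\eps$ is tame except with probability $e^{-\Omega(n)}$, and \eqref{eq:claim} gives $\Pr[P(C^\eps)]<e^{-cn}$ for a suitable $c$.
\end{proof}

\section{Conclusion}

For tanh networks with a small linear number of outputs, four efficiently checkable anomalies account for every noise-stable coincidence and for almost every coincidence of a random network. The proof shows that an all-negative output exists without the verifier ever having to find one. It also shows that $P$ has probability $e^{-\Theta(n)}$, far larger than the doubly exponentially small value that independent outputs would give.

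Two gaps separate this from the conjecture of \citet{dunbar25}. The first is the exceptional set in \eqref{eq:unexplained}. We treat the layers before $W$ as an arbitrary map $x\mapsto u_x$, and an arbitrary map can be edited on just those inputs that lead to all-negative outputs. We therefore expect that removing the last exceptions will require looking inside the early layers. The second gap is the number of outputs. We steer with the nonlinear part of one layer, and reaching $m=n/2$ would probably require steering with many. At that value we do not even know that $P$ is rare, and we suggest the following as the next step.

\begin{conjecture}
For random tanh networks of depth $\Theta(\log n)$ with $m=n/2$ outputs, there is a polynomial-time verifier that accepts some explanation with probability $o(1)$, and accepts some explanation with probability $1-o(1)$ conditionally on $P$.
\end{conjecture}

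\appendix

\section{Proof of Theorem \ref{thm:sound}}\label{sec:sound}

\begin{proof}
We rule out each type of explanation, and choose $\rho_0$ and $\delta$ along the way.

\medskip\noindent
\textit{Type (E1).} Suppose that $u_x^{(j-1)}$ and $u_{x'}^{(j-1)}$ have $2\times2$ Gram matrix $M$. The Gram matrix at layer $j$ is then an average of $n$ independent bounded matrices with mean
\[
\Phi(M)=C_W\E_{z\sim\mathcal N(0,M)}\big[\tanh(z)\tanh(z)^\top\big].
\]
The map $\Phi$ is smooth near $I$, and $\Phi(I)=I$. Each diagonal entry of $\Phi(M)$ depends only on the same entry of $M$, and the off-diagonal entry vanishes when $M$ is diagonal. So the Jacobian of $\Phi$ at $I$, in the three distinct entries of $M$, is diagonal. Its eigenvalues are $C_W\brak{z\tanh(z)\tanh'(z)}$, twice, and $C_W\brak{z\tanh z}^2$. The first lies in $(0,1)$ because $0<z\tanh'(z)<\tanh z$ for $z>0$. The second lies in $(0,1)$ by Cauchy--Schwarz, and is the covariance decay rate of \citet{dunbar25}.

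We can therefore fix $\rho_0\le1/(4K)$ and $\chi<1$ such that, whenever $M$ is within $\rho_0$ of $I$ entrywise, $\Phi(M)$ is within $\chi\rho_0$. By Hoeffding's inequality, the next Gram matrix is then within $\rho_0$ of $I$ except with probability $6e^{-c_0n}$, where $c_0>0$ depends only on $\rho_0$. Choose
\[
\delta\le\min\{c_0/4,\ 1/(32K^2)\}
\]
small enough that the code $\calX$ exists. Take a union bound over at most $e^{2\delta n}$ pairs and $\ell\le e^{c_0n/4}$ layers. Except with probability $e^{-\Omega(n)}$, the features of every two distinct codewords have Gram matrix within $\rho_0$ of $I$. This rules out (E1).

\medskip\noindent
\textit{Type (E2).} By concentration, $\norm W$ and $\norm A$ are at most $2.5\sqrt n$ except with probability $2e^{-n/8}$.

\medskip\noindent
\textit{Type (E3).} Condition on features as above, and fix $s\in\{0,\eps\}$. Coordinate $i$ of $h_{x,s}$ is an odd function of $(Wu_x)_i$ bounded by $1$. For distinct codewords, \eqref{eq:mehler} with $d=1$ gives $|\E[h_{x,s}\cdot h_{x',s}]|\le2\rho_0n\le n/(2K)$. By Hoeffding's inequality, $|h_{x,s}\cdot h_{x',s}|\le n/K$ except with probability $2e^{-n/(8K^2)}$. By the choice of $\delta$, this holds for all pairs at once except with probability $e^{-\Omega(n)}$.

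Condition on such a $W$. For a group $\Gamma$, let $H$ be the matrix with columns $h_{x,s}$, $x\in\Gamma$. The absolute row sums of $H^\top H$ are at most $2n$, so $\norm H\le\sqrt{2n}$. Thus $\norm{AH}_F$ is $\sqrt{2n}$-Lipschitz in $A$, and its mean is at most $\sqrt{Kmn}$. Except with probability $e^{-2\delta n}$,
\[
\frac1K\sum_{x\in\Gamma}|Ah_{x,s}|\le\frac{\norm{AH}_F}{\sqrt K}\le\Big(\sqrt\alpha+\sqrt{8\delta/K}\Big)n\le\frac{\theta n}2.
\]
The last step uses $\theta=\kappa\sqrt\delta/64000$ and $K\ge10^{12}/\kappa^2$. There are at most $e^{\delta n}$ groups, so this rules out (E3).

\medskip\noindent
\textit{Type (E4).} Let $B$ be an interval of size $b$, and let $g$ be a standard Gaussian vector in $\bbR^m$. Truncate the coordinates of $g$ at the level $L=\gamma_B/(100\sqrt b)=100(n/b)^{1/4}$. Since $\brak{(|z|-L)_+^2}\le\brak{z^6}/L^4=15/L^4$, the Gaussian width of $T_B$ satisfies
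\[
w(T_B)=\E\sup_{v\in T_B}g\cdot v\le\frac{Lb}{\gamma_B}+\sqrt{\frac{15m}{L^4}}\le\frac{\sqrt b}{50}.
\]
Chevet's inequality gives the first bound below, and symmetrization followed by the contraction principle gives the second \citep{ledoux91,vershynin18}:
\[
\begin{gathered}
\E\sup_{v\in T_B}|A_B^\top v|\le\sqrt b+w(T_B)\le1.02\sqrt b,\\
\E\sup_{v\in T_B}\Big(\sqrt{2/\pi}\,b|v|-|A_B^\top v|_1\Big)\le2\sqrt b\,w(T_B)\le b/25.
\end{gathered}
\]
The two suprema are Lipschitz in $A_B$ with constants $1$ and $\sqrt b$. Except with probability $2e^{-b/80}$, they are at most $1.5\sqrt b$ and $b/5$. Then $B$ is regular, because $\sqrt{2/\pi}-1/5>0.59$.

So an interval $I$ is defective with probability at most $e^{-|I|/300}$, and these events are independent for disjoint intervals. The tree has at most $2\sqrt n$ intervals. Hence an explanation of type (E4) exists with probability at most $2^{2\sqrt n}e^{-n/1200}$.
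\end{proof}

\section{A Lower Bound on the Probability of a Coincidence}\label{sec:lower}

We show that $\Pr[P(C)]\ge e^{-O(n)}$ for a random network with $m=\lfloor\alpha n\rfloor$. The vector $g=A^\top\one/\sqrt m$ is a standard Gaussian in $\bbR^n$, and it is independent of the projections of the columns of $A$ onto $\one^\perp$. For $\xi\in(0,1)$, the event $|g|\le\xi\sqrt n$ has probability at least $(\xi/3)^n$. Condition on such a $g$ and on all hidden layers.

Fix an input $x$, and let $h=\tanh(Wu_x)$. If $h=0$, the output is not all negative. Otherwise $y=Ah/|h|$ is a standard Gaussian on a hyperplane $\sum_iy_i=-s$, where $|s|\le\xi\sqrt{mn}$. Its density there is at most $1$. The hyperplane misses the negative orthant if $s\le0$, and otherwise meets it in a simplex of volume $\sqrt m\,s^{m-1}/(m-1)!$. So $y$ is all negative with probability at most
\[
\sqrt m\,\big(2e\xi\sqrt{n/m}\big)^{m-1}.
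\]
This is at most $2^{-n-1}$ when $\xi$ is a small enough constant in terms of $\alpha$. A union bound over the $2^n$ inputs shows that $P$ has conditional probability at least $1/2$, and so $\Pr[P(C)]\ge\frac12(\xi/3)^n$.

\end{document}
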